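# Finding the key nodes beyond the greedy ratio: semidefinite rounding for set influence with a fixed walk length

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Targeted immunization; Maximum coverage; Semidefinite programming

## Abstract

A network can be protected against malicious information by immunizing $k$ nodes that meet as many walks of length $h$ as possible. Zhou et al. call this objective the set influence and approximate it within $1-1/e$. Pipage rounding gives $1-(1-1/(h+1))^{h+1}$. For every fixed $h\ge2$, this paper gives a randomized polynomial-time algorithm that selects exactly $k$ nodes and has a strictly larger expected ratio than both. For $h=3$ the ratio is $0.72$, against $0.632$ and $0.684$. For large $h$ it is $1-1/e+(3/2-o(1))/(eh)$, which triples the previous advantage over $1-1/e$. Two hardness results complement the algorithm. For every $\varepsilon>0$ and all sufficiently large fixed $h$, the ratio $1-1/e+\varepsilon$ is NP-hard to achieve. Under the Unique Games Conjecture, the constant $3/2$ is optimal for bounded-frequency coverage, the wider problem that the algorithm solves.

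## 1. Introduction

Rumors, computer viruses and diseases travel along the edges of contact networks, and usually only a few nodes can be protected. In standard spreading models, the epidemic threshold is governed by the largest adjacency eigenvalue [2]. This eigenvalue is the growth rate of the number of walks, so a natural strategy is to remove the nodes that destroy the most walks.

Zhou et al. [1] formalize this strategy through the set influence $\Delta\lambda(S,h)$. Their main theorem states that this function is monotone and submodular, so that their greedy Set Influence Algorithm (SIA) has ratio $1-1/e$. Their recommended length is $h=3$. Since a walk contains at most $h+1$ nodes, the method of Ageev and Sviridenko [10] already gives

$$1-\Big(1-\frac1{h+1}\Big)^{h+1}=1-\frac1e+\frac{1/2+o(1)}{eh}. \tag{1}$$

To my knowledge, (1) is the best published polynomial-time guarantee for $h\ge2$.

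The analysis behind (1) treats the nodes as if they were chosen independently, so some walks are hit several times and others are missed. This paper reduces that redundancy by choosing nodes with correlations taken from a semidefinite program. The contributions are:

- A ratio strictly above (1) for every fixed $h\ge2$, and the ratio $0.72$ for $h=3$, both in expectation.
- The expected ratio $1-1/e+(3/2-o(1))/(eh)$ as $h\to\infty$.
- A proof that $1-1/e+\varepsilon$ is NP-hard for large fixed $h$, so the gain over SIA must vanish as $h$ grows.
- A proof, under the Unique Games Conjecture, that $3/2$ is optimal for general coverage of frequency $h+1$.

Section 2 reviews earlier work, and Section 3 states the problems and their hardness. Section 4 develops the algorithm. Section 5 compares the guarantees, and Section 6 concludes.

## 2. Related work

Three lines of research are relevant.

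**Node immunization:** NetShield [3] maximizes a submodular proxy for the eigenvalue drop, and Avena et al. [6] extend its search with random forests. Saha et al. [4] and Ahmad et al. [5] count closed walks. The former obtain eigenvalue guarantees by exceeding the budget. Chen et al. [7] establish a $1-1/e$ barrier for a general family of connectivity measures. Theorem 1 below concerns the specific measure that counts all walks of one length.

**Maximum coverage:** The greedy ratio $1-1/e$ [8] is optimal for unrestricted coverage unless P = NP [9]. For frequency two, which includes $h=1$, semidefinite programming beats (1) [11,12] and reaches about $0.929$ [13,14]. Skowron and Faliszewski [15] give approximation schemes for bounded frequency, with time exponential in $k$.

**Correlated rounding:** The outer structure of the algorithm is borrowed. It restricts attention to nodes of large degree [13,15], conditions a lifted relaxation [12,16], and converts Gaussian projections into selection probabilities [17,18]. The interpolation in Lemma 1 is the one used for Kahane's convexity inequality [19]. Theorem 2 adapts the pairwise-independence method of Austrin and Mossel [20] to a budget constraint. The new parts are the choice and analysis of the rounding rules in Section 4.2 and the network construction in Appendix A.

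## 3. Preliminary

### 3.1. Symbols and notations

Let $G(V,E)$ be a simple, undirected, unweighted network with $N$ nodes and adjacency matrix $A$. For $S\subseteq V$, let $A'$ be the adjacency matrix after the edges incident to $S$ are deleted. For $h\ge1$, the set influence

$$\Delta\lambda(S,h)=\mathbf 1^TA^h\mathbf 1-\mathbf 1^TA'^h\mathbf 1$$

is the number of walks with $h$ edges that meet $S$.

The analysis examines one walk at a time. A fractional solution on its nodes is described by a random set $J\subseteq\{1,\dots,f\}$, where $f=h+1$. Table 1 lists the associated quantities.

**Table 1.** Symbols attached to a random set $J$.

| Symbol | Meaning |
|---|---|
| $x_i,\ x_{ij}$ | $\Pr[i\in J]$ and $\Pr[i,j\in J]$ |
| $C_{ij}$ | The covariance $x_{ij}-x_ix_j$ |
| $s$ | $\sum_i x_i$ |
| $v$ | $\Pr[J\ne\emptyset]$ |
| $u$ | The overlap $s-v=\mathbb E(\lvert J\rvert-1)_+$ |
| $\Pi$ | $\prod_i(1-x_i)$ |

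### 3.2. Problem definition

**Problem 1.** Set influence maximization for a fixed $h$.

*Input:* A network $G$ and an integer $1\le k\le N$.

*Output:* A set $S$ of $k$ nodes maximizing $\Delta\lambda(S,h)$.

**Theorem 1.** *For every $\varepsilon>0$ there is an $h_0$ such that, for every fixed $h\ge h_0$, it is NP-hard to approximate Problem 1 within $1-1/e+\varepsilon$.*

**Proof.** Given in Appendix A. □

Listing the node sets of all walks turns Problem 1 into a special case of the next problem, with $f=h+1$.

**Problem 2.** Maximum coverage of fixed frequency $f$.

*Input:* Subsets of $V$ of size at most $f$, called hyperedges, with nonnegative weights, and an integer $1\le k\le |V|$.

*Output:* A set $S$ of $k$ nodes maximizing the weight $F(S)$ of the hyperedges that meet $S$.

**Theorem 2.** *Assume the Unique Games Conjecture. For every $f\ge3$ and $\varepsilon>0$, it is NP-hard to approximate Problem 2 within $\theta_f+\varepsilon$, where*

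$$\theta_f=1-\Big(1-\frac1{f-1}\Big)^f=1-\frac1e+\frac{3/2+o(1)}{ef}.$$

**Proof.** Given in Appendix B. □

### 3.3. Challenge

**Performance quality:** Negative correlations among the nodes of a walk raise its probability of being hit, and positive correlations lower it. A relaxation can contain both. One rule must exploit the first kind and withstand the second on every walk.

**Budget:** Correlated choices can make the number of selected nodes fluctuate widely. The correlations must be weak on average over the network, while remaining useful within a walk.

## 4. The proposed method

### 4.1. Motivation

Independent rounding attains the bound (1) when $J$ is a uniformly random singleton. In that case all pairs are negatively correlated, and Gaussian rounding can profit from this. Positive correlations require overlap, that is, $u>0$. But overlap makes $s$ exceed $v$, so independent rounding already has a surplus. The lemmas below show that this surplus pays for the positive correlations.

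### 4.2. Analysis of objective function

**Definition 1.** A *rule* is a function $q(x,g)\in[0,1]$ with $\mathbb E\,q(x,g)=1-x$ for every $x\in[0,1]$, where $g$ is a standard Gaussian. It gives the probability that a node is left unselected.

**Definition 2.** Given $J$, let $g_1,\dots,g_f$ be jointly Gaussian standard variables with correlations $C_{ij}/\sqrt{C_{ii}C_{jj}}$. If $C_{ii}=0$, take $g_i$ independent of the others. For a rule $q$ and $\alpha\in[0,1]$, put

$$M=\mathbb E\prod_i q(x_i,g_i),\qquad P=1-(1-\alpha)\Pi-\alpha M.$$

The pair $(q,\alpha)$ is *$\rho$-good for $f$* if $P\ge\rho v$ for every random set $J\subseteq\{1,\dots,f\}$.

Thus $P$ is the probability of hitting the walk when the rule is used with probability $\alpha$ and independent rounding is used otherwise.

For $K>0$, define the *lognormal rule*

$$q_K(x,g)=\frac{(1-x)e^{-xL}}{\mathbb E\,e^{-xL}},\qquad L=\exp\Big(\sqrt{K(1-x)}\,g-\tfrac12K(1-x)\Big).$$

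Since $\mathbb EL=1$, Jensen's inequality gives $\mathbb Ee^{-xL}\ge e^{-x}\ge1-x$. Hence $q_K$ is a rule.

Write $L_i$ for the value of $L$ at $(x_i,g_i)$, and let $\Lambda=\sum_i x_iL_i$. Coordinates with $x_i=0$ contribute nothing and are omitted. Let $\mathbb E_\eta$ denote expectation after all correlations between distinct $g_i$ are multiplied by $\eta\in[0,1]$. Put

$$m(\eta)=\mathbb E_\eta e^{-\Lambda},\qquad a=\Pi/m(0).$$

Then $\Pi\le a\le1$ and $M=a\,m(1)$.

**Lemma 1.** *The rule $q_K$ satisfies $M\le\Pi+Ku/(2e)-D$, where*

$$D=aK\sum_{i<j}(x_ix_j)^{3/2}\int_0^1\mathbb E_\eta\big[L_iL_je^{-\Lambda}\big]\,d\eta\ \ge0.$$

**Proof.** For $i\ne j$, the covariance of $\log L_i$ and $\log L_j$ under $\mathbb E_\eta$ is $\eta KC_{ij}/\sqrt{x_ix_j}$. As a function of these logarithms, $e^{-\Lambda}$ has bounded first and second derivatives. Gaussian integration by parts therefore gives

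$$m'(\eta)=K\sum_{i<j}(x_{ij}-x_ix_j)\sqrt{x_ix_j}\;\mathbb E_\eta\big[L_iL_je^{-\Lambda}\big]. \tag{2}$$

For a fixed nonempty set $I$, two applications of Cauchy–Schwarz yield

$$\sum_{\substack{i,j\in I\\ i<j}}\sqrt{x_ix_j}\,L_iL_j
\le\frac{|I|-1}{2|I|}\Big(\sum_{i\in I}\sqrt{x_i}\,L_i\Big)^2
\le\frac{|I|-1}{2|I|}\,\Lambda\sum_{i\in I}L_i.$$

Multiply by $e^{-\Lambda}$ and use $\Lambda e^{-\Lambda}\le1/e$ and $\mathbb E_\eta L_i=1$. The resulting expectation is at most $(|I|-1)/(2e)$.

Now average over $I$ with the law of $J$. The terms of (2) containing $x_{ij}$ sum to at most $Ku/(2e)$. Integrating over $\eta$ and multiplying by $a\le1$ proves the lemma. □

**Lemma 2.** *For every $f\ge2$, the pair $(q_1,1/f)$ is $\rho$-good for some $\rho>1-(1-1/f)^f$.*

**Proof.** The function $\gamma(t)=1-(1-t/f)^f$ is strictly concave on $[0,f]$, with $\gamma(f)=1$. Hence

$$\gamma(s)-\gamma(v)\ge u\,\frac{1-\gamma(v)}{f-v}\ge\frac u{4f}.$$

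Since $1/4-1/(2e)>1/16$, Lemma 1 gives

$$P\ge\gamma(v)+\frac u{16f}+\big[(1-s/f)^f-\Pi\big]+\frac Df.$$

All four terms are nonnegative.

Suppose that a sequence of random sets with $v>0$ has $\limsup P/v\le\gamma(1)$. Because $\gamma(v)/v$ is strictly decreasing, $v\to1$ and the last three terms tend to zero. Thus $s\to1$. Compactness and the equality case of the AM–GM inequality give $x_i\to1/f$ for all $i$.

On the other hand, Jensen's inequality gives $\mathbb E_\eta[L_iL_je^{-\Lambda}]\ge e^{-1-s}$. Since $a\ge\Pi$, the quantity $D$ stays bounded away from zero. This is a contradiction. □

**Lemma 3.** *For every $c<3/2$ there are $K$ and $\alpha$ such that $(q_K,\alpha)$ is $\big(1-1/e+c/(ef)\big)$-good for all sufficiently large $f$.*

**Proof.** Choose $\beta\in(0,1)$ with $c<1/2+\beta$, and set

$$u_0=1-\beta,\qquad K=2e/u_0,\qquad \alpha=\beta u_0/e.$$

Then $\alpha K=2\beta$. Using Lemma 1 when $u\le u_0$, and $M-\Pi\le1$ otherwise, we get

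$$\alpha(M-\Pi)\le\frac\beta e\min(u,u_0)-\alpha D\,\mathbf 1_{u\le u_0}.$$

Also $e^{-v}-e^{-s}\ge e^{-1}(1-e^{-u})\ge e^{-1}(1-u_0/2)\min(u,u_0)$. Therefore

$$P\ge(1-e^{-v})+\frac{u_0}{2e}\min(u,u_0)+(e^{-s}-\Pi)+\alpha D\,\mathbf 1_{u\le u_0}, \tag{3}$$

and again all four terms are nonnegative.

Suppose that the claim fails along a sequence with $f\to\infty$. Since $(1-e^{-v})/v$ is strictly decreasing, $v\to1$. Since $1-e^{-v}\ge(1-1/e)v$, the last three terms of (3) sum to less than $c/(ef)$. In particular, $u\to0$, $s\to1$ and $\Pi\to1/e$.

*The third term.* We have $\Pi\le\exp(-s-\frac12\sum_i x_i^2)$. This forces $\sum_i x_i^2=O(1/f)$, so $x_{\max}=\max_i x_i\to0$. As $\sum_i x_i^2\ge s^2/f$, it also gives

$$e^{-s}-\Pi\ge\frac{1/2-o(1)}{ef}. \tag{4}$$

*The fourth term.* For $i\ne j$, put $z=x_{ij}/\sqrt{x_ix_j}\in[0,1]$. Then $\operatorname{Cov}_\eta(L_i,L_j)\le e^{Kz}-1\le e^Kz$. Moreover,

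$$\sum_{i\ne j}x_{ij}\sqrt{x_ix_j}\le\mathbb E\Big[(|J|-1)_+\sum_{i\in J}x_i\Big]\le us.$$

Consequently, uniformly in $\eta$,

$$\operatorname{Var}_\eta\Lambda\le e^K\Big(\sum_i x_i^2+us\Big)\to0.$$

Since $\Lambda$ has mean $s$, it follows that $m(0)\to1/e$ and $a\to1$.

Next, $\mathbb E_\eta L_iL_j\ge e^{-Kx_{\max}}$ and $\|L_iL_j\|_2\le\|L_i\|_4\|L_j\|_4\le e^{3K}$. Uniformly in $i\ne j$ and $\eta$, this gives

$$\mathbb E_\eta\big[L_iL_je^{-\Lambda}\big]\ge e^{-s-Kx_{\max}}-e^{3K}\sqrt{\operatorname{Var}_\eta\Lambda}=\frac1e-o(1).$$

Finally, by the power mean inequality,

$$2\sum_{i<j}(x_ix_j)^{3/2}\ge\frac{s^3}f-x_{\max}\sum_i x_i^2=\frac{1-o(1)}f.$$

Thus $\alpha D\ge(\beta-o(1))/(ef)$. Together with (4), this contradicts $c<1/2+\beta$. □

For $h=3$, a rule that uses only the sign of $g$ gives an explicit constant. Put

$$\tilde x=\min(x,0.3),\qquad b(x)=\sqrt{\tilde x/(1-\tilde x)^3},\qquad r(x)=b(x)\sqrt{x(1-x)},$$

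$$q_{\rm sgn}(x,g)=(1-x)\big(1-r(x)\operatorname{sgn}g\big).$$

This is a rule, because $r(x)<1$ and $(1-x)r(x)\le x$.

**Lemma 4.** *The pair $(q_{\rm sgn},1)$ is $0.7205$-good for $f=4$.*

**Proof.** We may assume that all $x_i<1$, since otherwise $M=0$. Write

$$b_i=b(x_i),\quad r_i=r(x_i),\quad w_i=b_ix_i,\quad W=\sum_{i<j}w_iw_j,\quad \beta=\tfrac12\sum_i b_i^2.$$

*Step 1: expansion.* A product of an odd number of the signs has mean zero. Two signs whose Gaussians have correlation $t$ have mean product $\frac2\pi\arcsin t$. This is at most $\frac2\pi t$ for $t\le0$ and at most $t$ for $t\ge0$. Hence

$$M\le\Pi\Big[1+\sum_{i<j}b_ib_j\big(x_{ij}-\tfrac2\pi x_ix_j\big)+r_1r_2r_3r_4\Big].$$

The sum of $b_ib_j$ over the pairs in a nonempty set $I$ is at most $(|I|-1)\beta$. Therefore $\sum_{i<j}b_ib_jx_{ij}\le\beta u$.

Also $r_i^2=w_ib_i(1-x_i)\le\sqrt{3/7}\,w_i$. By AM–GM, $\prod_i r_i\le\frac37\sqrt{\prod_i w_i}\le W/14$. As $2/\pi-1/14>0.565$, we obtain

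$$M\le\Pi\big[1+\beta(s-v)-0.565\,W\big]. \tag{5}$$

*Step 2: a bound in the marginals.* We show that

$$\Pi\,e^{-0.565W}\le0.2795\,e^{-1.8(s-1)}. \tag{6}$$

Expanding $(\sum_i w_i-0.77)^2\ge0$ gives $W\ge\frac32(0.77)^2-\frac12\sum_i(0.77-w_i)^2$. With $w(x)=xb(x)$, define

$$\phi(x)=\ln(1-x)+1.8x+0.2825\,(0.77-w(x))^2.$$

Then $\ln\Pi+1.8s-0.565W\le\sum_i\phi(x_i)-0.50248$. Away from $x=0.3$,

$$\phi''=-(1-x)^{-2}+0.565\big[w'^2-(0.77-w)w''\big].$$

On $(0,0.3)$ we have $w=(x/(1-x))^{3/2}<0.281$, $w'<2.01$, and

$$\frac{w''}{w'}=\frac1{2x}+\frac5{2(1-x)}\ge\frac{25}6.$$

The bracket is therefore negative. On $(0.3,1)$ we have $w''=0$ and $w'^2<1$. So $\phi$ is concave on each of the two intervals. Direct evaluation gives

$$\phi(0.238)<0.25676,\qquad 0<\phi'(0.238)<0.002,$$

$$\phi(0.365)<0.25480,\qquad -0.002<\phi'(0.365)<0.$$

The two tangent lines show that $\phi<0.2569$ on $[0,1)$. Inequality (6) follows, since

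$$4(0.2569)-0.50248=0.52512<1.8+\ln0.2795.$$

*Step 3: conclusion.* Fix the marginals. The right side of (5) is affine in $v\in[0,\min(1,s)]$, so it suffices to bound it by $1-0.7205v$ at the endpoints. The definition of $b$ gives $\beta\le\min(1.458s,\,1.75)\le1+5s/8$.

- At $v=0$, it is at most $(1-s/4)^4(1+s+5s^2/8)$. This is at most $1$, by the power series of $(1-s/4)^{-4}$.
- At $v=1\le s$, it is at most $0.2795$, by $1+z\le e^z$, $\beta\le1.8$ and (6).
- At $v=s\le1$, it is at most both $(1-s/4)^4$ and $0.2795e^{1.8(1-s)}$. These functions are convex. Checking endpoints shows that the first is at most $1-0.7205s$ on $[0,0.8]$, and the second is at most $1-0.7205s$ on $[0.8,1]$. □

### 4.3. CSIA: The optimization algorithm

The Correlated Set Influence Algorithm (CSIA) uses the following standard relaxation on a node set $U$, with a parameter $t$.

For every $T\subseteq U$ with $|T|\le t+f$, there is a probability distribution of binary variables $(X_i)_{i\in T}$. These distributions agree on intersections. Set $X_0=1$. For each assignment $\mathcal E$ to at most $t$ variables, require

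$$\sum_{i\in U}\Pr[\mathcal E,X_i=1]=k\Pr[\mathcal E],\qquad
\big(\Pr[\mathcal E,X_i=X_j=1]\big)_{i,j\in U\cup\{0\}}\succeq0.$$

The objective is the weighted sum, over hyperedges, of the probability that some variable in the hyperedge equals $1$.

This is a semidefinite program, and every $k$-subset of $U$ gives a feasible solution. After conditioning on at most $t$ variables, the marginals sum to $k$ and the covariance matrix is positive semidefinite. As usual, arbitrarily small numerical errors in solving and sampling are absorbed into $\varepsilon$.

**Algorithm 1: CSIA**

*Input:* An instance of Problem 1 or 2, a pair $(q,\alpha)$, and $\varepsilon\in(0,1)$.

*Output:* A set $S$ of $k$ nodes.

1. Let $U$ consist of the $n=\min(N,\,k+\lceil fk/\varepsilon\rceil)$ nodes with the largest values $F(\{i\})$. Intersect all hyperedges with $U$.
2. Solve the relaxation with $t=\lceil(n/(\varepsilon k))^4\rceil$.
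3. Choose $\tau$ uniformly from $\{0,\dots,t-1\}$. Repeat $\tau$ times: pick $j\in U$ uniformly, sample $X_j$ from its current marginal, and condition on the outcome. Let $x$ and $C$ be the resulting marginals and covariance matrix.
4. With probability $1-\alpha$, put each $i$ into a set $Y$ independently with probability $x_i$. Otherwise, draw Gaussians $(g_i)_{i\in U}$ from $C$ as in Definition 2, and put each $i$ into $Y$ independently with probability $1-q(x_i,g_i)$.
5. If $|Y|>k$, return a uniformly random $k$-subset of $Y$. Otherwise, add arbitrary nodes to $Y$ until it has size $k$, and return it.

**Lemma 5.** *For fixed $f$ and $\varepsilon$, and any of the pairs in Lemmas 2–4, CSIA runs in polynomial time.*

**Proof.** There are at most $N^f$ walks to list. Since $n/k\le2+f/\varepsilon$, we have $t=O(f^4/\varepsilon^8)$. The relaxation has size $n^{O(t+f)}$. □

**Theorem 3.** *For every fixed $h\ge2$, CSIA with suitable parameters runs in polynomial time and, on every network and for every budget $k$, returns $k$ nodes with*

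$$\mathbb E\,\Delta\lambda(S,h)\ge\rho_h\max_{|O|=k}\Delta\lambda(O,h).$$

*The constants $\rho_h$ satisfy:*

- *(a) $\rho_h>1-(1-1/(h+1))^{h+1}$ for every $h\ge2$;*
- *(b) $\rho_3\ge0.72$;*
- *(c) $\rho_h\ge1-1/e+(3/2-o(1))/(eh)$ as $h\to\infty$.*

*The same guarantees hold for Problem 2 with $f=h+1$.*

**Proof.** We show that a $\rho$-good pair gives the ratio $\rho-2\varepsilon$ for Problem 2. Parts (a), (b) and (c) then follow from Lemmas 2, 4 and 3, respectively, on choosing $\varepsilon$ small enough in terms of $h$. Let $O$ be an optimal set, with value $\mathrm{OPT}$.

*Restriction to $U$.* Suppose that $U\ne V$, and let $d=\min_{i\in U}F(\{i\})$. Then

$$\mathrm{OPT}\le F(O\cap U)+d\,|O\setminus U|.$$

For $Z\subseteq U$ with $|Z|<k$, the marginal gains of the nodes of $U\setminus Z$ sum to at least $d\,|U\setminus Z|-fF(Z)$. Since $|U\setminus Z|\ge fk/\varepsilon$, some node has gain at least $d-\varepsilon\,\mathrm{OPT}/k$.

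Adding such nodes to $O\cap U$ one at a time produces a $k$-subset of $U$ of value at least $(1-\varepsilon)\mathrm{OPT}$. The relaxation has at least this value.

*Coverage.* Step 3 preserves the objective in expectation. After it, the variables of each hyperedge have a true joint distribution, which we pad with zero coordinates to length $f$. Applying Definition 2 to every hyperedge gives

$$\mathbb EF(Y)\ge\rho(1-\varepsilon)\mathrm{OPT}.$$

*Size.* Conditioning on a nonconstant binary variable $X_j$ lowers the variance of $X_i$ by $C_{ij}^2/C_{jj}\ge C_{ij}^2$ in expectation. If $X_j$ is constant, then $C_{ij}=0$. One round of Step 3 therefore lowers $\sum_i C_{ii}$ by at least $n^{-1}\sum_{i,j}C_{ij}^2$ in expectation. The sum $\sum_iC_{ii}$ lies in $[0,n]$, so averaging over $\tau$ gives

$$\mathbb E\sum_{i,j}C_{ij}^2\le n^2/t.$$

Gebelein's inequality [24] states that functions of two jointly Gaussian variables have absolute correlation at most that of the variables. Since $\operatorname{Var}q(x_i,g_i)\le x_i(1-x_i)=C_{ii}$, the indicators of $i\in Y$ and $j\in Y$ have covariance at most $|C_{ij}|$ in either branch of Step 4. In both branches $|Y|$ has mean $k$. By Cauchy–Schwarz,

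$$\mathbb E(|Y|-k)^2\le\mathbb E\sum_{i,j}|C_{ij}|\le n^2/\sqrt t\le(\varepsilon k)^2.$$

*Trimming.* If $|Y|>k$, each hyperedge met by $Y$ is met by $S$ with probability at least $k/|Y|$. As $F(S)\le\mathrm{OPT}$, in all cases

$$F(Y)\le\mathbb E[F(S)\mid Y]+\frac{(|Y|-k)_+}k\,\mathrm{OPT}.$$

Taking expectations gives $\mathbb EF(S)\ge(\rho-2\varepsilon)\mathrm{OPT}$. □

## 5. Comparison of guarantees

Table 2 collects the worst-case ratios. No experiments are reported.

**Table 2.** Approximation ratios with exactly $k$ nodes.

| Method | $h=3$ | Advantage over $1-1/e$ as $h\to\infty$ |
|---|---|---|
| SIA [1] | $0.632$ | $0$ |
| Pipage rounding [10] | $175/256\approx0.684$ | $(1/2+o(1))/(eh)$ |
| CSIA, in expectation | $0.72$ | $(3/2-o(1))/(eh)$ |
| Unique Games limit for Problem 2 | $65/81\approx0.802$ | $(3/2+o(1))/(eh)$ |

The improvement concerns solution quality. The running time of CSIA is a polynomial of high degree, and SIA is much faster. As in [1], the guarantee is for the set influence rather than for the eigenvalue itself.

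## 6. Conclusion

For every fixed walk length $h\ge2$, correlated rounding gives a better guarantee for set influence than greedy selection or pipage rounding. Any fixed gain over $1-1/e$ becomes NP-hard for long enough walks. Under the Unique Games Conjecture, the gain obtained here is asymptotically optimal for bounded-frequency coverage. It remains open whether the structure of walks permits a larger gain, and what the best ratio is for $h=3$.

## Appendix A. Proof of Theorem 1

The notation in each appendix is local to it.

We use Feige's result [9, Theorem 5.3 and its proof]. For every $\varepsilon>0$, given a set system and an integer $k$, it is NP-hard to distinguish the following cases:

- Some $k$ sets cover all elements.
- Any $k$ sets cover at most a fraction $1-1/e+\varepsilon$ of the elements.

Every element lies in some set. The set sizes and element frequencies are bounded in terms of $\varepsilon$, because that reduction starts from 3SAT-5 and uses constantly many repetitions and partition systems of constant size.

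By greedy coloring, there is a constant $\ell\ge2$ with two properties. The sets can be placed in layers $1,\dots,\ell$ so that intersecting sets lie in different layers. The elements can be given colors $1,\dots,\ell$ so that the elements of any one set have different colors. Add singleton sets until every element lies in exactly one set of each layer. This does not change the optimum.

The idea is to make the dominant walks follow the sets of a single element, although a walk is free to change course at every set.

**Parameters.** Let $m=\lceil h/2\rceil$. Let $\kappa=2$ for even $h$ and $\kappa=1$ for odd $h$. For each color $j$, define the integers

$$c_j=2j(\ell+1)-j^2,\qquad b_j=4j+(\ell-1)c_j-\frac{2jm-2}\kappa.$$

Take $h$ so large that $m>2(\ell^2+2)$ and all $b_j\le0$. Fix an integer $B$ that is at least $2\ell(m+1)$ and at least every $|b_j|$. The integer $n$ is chosen below.

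**The network.** A *point* is a single node. A *bundle of weight $\omega$* is an independent set of $n^{B+\omega}$ nodes, all adjacent to the same one or two points. Create a point for every set. For each element $y$, with color $j$ and sets $s_1,\dots,s_\ell$ in layer order, add the following:

- Between $s_i$ and $s_{i+1}$, for each $i<\ell$, a private *chain* of $\ell+1-j$ bundles, separated by new points. Its first bundle has weight $-j^2$ and the others have weight $0$.
- A bundle of weight $b_j$ joining $s_\ell$ to a new point $a_y$.
- A *core* bundle of weight $2j$, adjacent only to $a_y$.

Finally, attach an *entry* bundle of weight $0$ to every set of layer $1$. Give each node of an entry bundle $n^B$ private leaves.

**Counting walks.** Partition the nodes into classes: each point, each bundle, and the set of leaves of each entry bundle. The *pattern* of a walk is its sequence of classes. Patterns alternate between bundles and other classes.

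The number of walks with a given pattern is the product of the class sizes, multiplied by $n^{-B}$ for every step between a leaf class and its bundle. This equals $n^{B\nu+\omega}$. Here $\omega$ is the total weight of the bundle positions, and $\nu$ is the number of bundle positions plus the number of ends lying in leaf classes.

We have $\nu\le m+\kappa$. Equality holds exactly when $\kappa$ ends lie in leaf classes, and then there are $m$ bundle positions. Every pattern has $\omega\le B$, and a pattern that visits no core has $\omega\le0$. So the exponent can exceed $B(m+\kappa)$ only if $\nu=m+\kappa$ and a core is visited.

Consider such a pattern. Among the elements whose cores it visits, let $y$ have the largest color $j$. Give each bundle position the *cost* $2j$ minus its weight. All costs are nonnegative, and costs outside cores are positive. The total cost is $2jm-\omega$. A whole chain of color $i$ costs

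$$2j(\ell+1-i)+i^2=c_j+(i-j)^2.$$

The stretch from a leaf end to the nearest visit of $a_y$ contains an entry bundle, a whole chain between each two consecutive layers, and the bundle of weight $b_j$. Its cost is therefore at least

$$2j+(\ell-1)c_j+(2j-b_j)=\frac{2jm-2}\kappa.$$

The $\kappa$ stretches share no bundle position, so $\omega\le2$.

Equality requires that all the chains have color $j$ and that no further bundle position lies outside a core. Each set contains at most one element of color $j$. Tracing back from $a_y$ thus shows that all the chains belong to $y$. The rest of the pattern must alternate between $a_y$ and its core. Conversely, this pattern exists by the choice of $m$, and it has $\omega=2$.

Hence each element has exactly $2/\kappa$ *main* patterns, where the two patterns for odd $h$ are reversals of each other. Each main pattern contains $Z=n^{B(m+\kappa)+2}$ walks, and every other pattern contains at most $Z/n$.

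Let $H$ be the number of classes, which does not depend on $n$, and take $n=\lceil H^{h+1}/\varepsilon\rceil$. The network has polynomial size, and all other patterns together contain at most $\varepsilon Z$ walks.

**The gap.** Let $T\ge Z$ be the total number of walks in main patterns. If $k$ sets cover all elements, their points have set influence at least $T$.

For any node, all main patterns through its class belong to the elements of a single set. In the second case, any $k$ nodes therefore have set influence at most

$$(1-1/e+\varepsilon)T+\varepsilon Z\le(1-1/e+2\varepsilon)T.$$

Rescaling $\varepsilon$ completes the proof. □

## Appendix B. Proof of Theorem 2

Put $p=1/(f-1)$. Let $\mu$ be the distribution on $\{0,1\}^f$ that gives probability $p^2$ to the all-ones vector and $p-p^2$ to each unit vector. These probabilities sum to $1$. The coordinates are pairwise independent with mean $p$, and they are never all zero. The mixture

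$$\mu'=(1-\varepsilon)\mu+\varepsilon\,\mathrm{Bernoulli}(p)^{\otimes f}$$

is also pairwise independent and has full support.

We use a theorem of Mossel [21], in the form applied in [20]. There are $\tau>0$ and $d$, depending only on $\mu'$ and $\varepsilon$, with the following property. If $\phi:\{0,1\}^Q\to[0,1]$ has all its degree-at-most-$d$ influences below $\tau$ under the $p$-biased measure, then

$$\Big|\mathbb E\prod_{i=1}^f\phi(z^i)-(\mathbb E\phi)^f\Big|\le\varepsilon
\qquad\text{for }(z^1,\dots,z^f)\sim\mu'^{\otimes Q}. \tag{7}$$

A unique game is a bipartite graph whose edges $(a,w)$ carry permutations $\pi_{aw}$ of $Q$ labels. A labeling satisfies an edge if $\pi_{aw}$ maps the label of $w$ to that of $a$. The conjecture [22] states that for every $\delta>0$ there is a $Q$ for which it is NP-hard to distinguish games with a satisfiable fraction at least $1-\delta$ from those with at most $\delta$.

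For each right vertex $w$ and each $z\in\{0,1\}^Q$, create $\deg(w)(f-2)^{Q-|z|}$ copies of a node $(w,z)$. The number of copies is proportional to $\deg(w)$ times the $p$-biased probability of $z$. Let $k$ be $p$ times the number of nodes, which is an integer.

The weight of a hyperedge is its probability in the following experiment. Pick a left vertex $a$ with probability proportional to its degree. Pick independent uniform neighbors $w_1,\dots,w_f$, and draw $(z^1,\dots,z^f)\sim\mu'^{\otimes Q}$. For each $i$, take an independent uniform copy of $(w_i,z^i\circ\pi_{aw_i})$.

**Completeness.** Given a labeling that satisfies a fraction $1-\delta$ of the edges, select all copies of those $(w,z)$ for which $z$ equals $1$ at the label of $w$. These are $k$ nodes, and they cover weight at least $1-\varepsilon-f\delta$.

**Soundness.** Fix any $k$ nodes. Let $\phi_w(z)$ be the fraction of unselected copies of $(w,z)$, and let $\phi_a(z)=\mathbb E_{w\sim a}\phi_w(z\circ\pi_{aw})$. Then $\mathbb E_a\mathbb E\phi_a=1-p$, and the uncovered weight is $\mathbb E_a\mathbb E\prod_i\phi_a(z^i)$.

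We apply the standard decoding of [23], with all influences taken up to degree $d$. If a coordinate has influence at least $\tau$ on $\phi_a$, then by convexity the matching coordinate has influence at least $\tau/2$ on $\phi_w$ for a fraction at least $\tau/2$ of the neighbors $w$. Each $w$ has at most $2d/\tau$ such coordinates.

If these vertices $a$ had probability more than $\varepsilon$, choosing labels at random among the influential coordinates would satisfy an expected fraction at least $\varepsilon\tau^2/(4d)$ of the edges. This is impossible in the second case once $\delta$ is small. By (7) and Jensen's inequality, the uncovered weight is then at least

$$\mathbb E_a(\mathbb E\phi_a)^f-2\varepsilon\ge(1-p)^f-2\varepsilon.$$

Taking $\varepsilon$ and $\delta$ small proves the theorem. □
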